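\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{axiom}[theorem]{Axiom}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pdev}{P_{\mathrm{dev}}}
\newcommand{\Papp}{P_{\mathrm{app}}}
\newcommand{\Lreg}{L_{\mathrm{reg}}}
\newcommand{\Lnll}{L_{\mathrm{nll}}}
\newcommand{\LR}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}

\title{A Rule of Succession for Unsupervised Recalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised recalibration (URC) infers class prevalences from the predictions that a fixed classifier makes on unlabeled data. Ziegler and Czy\.z proved that the posterior mode is consistent if the confusion matrix has full rank. We show that the posterior mean satisfies a sharp finite-sample bound with no rank condition. For $N$ samples, a confusion matrix of rank $r+1$ and a flat prior, its expected squared error in the estimated Fisher metric, which is a $\chi^2$-divergence, is at most $r/(N+1)$. A regularizer adds one explicit term to $r$.

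The constant is asymptotically minimax for every individual confusion matrix. With probability $1-e^{-x}$ the same estimator has error $O((rx+x^2)/N)$, and we prove lower bounds for both terms.

This extends the classical risk bound for Laplace's rule of succession from perfect classifiers to arbitrary mixtures. It gives an expected excess logarithmic loss of at most $\log(1+r/(N+1))$ for the fitted mixture, even if the model is wrong. It also applies to subpopulations that are linked by convex constraints.
\end{abstract}

\section{Introduction}

Recalibrating a deployed classifier without labels takes two steps:
\begin{enumerate}
\item In the \textbf{quantification step}, the predictions on $N$ field samples are sorted into cells. The prevalences $p_y$ of the $n$ classes are estimated from the cell counts, using a \textbf{confusion matrix} $M$ that records how often each class falls into each cell.
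\item In the \textbf{correction step}, each prediction is reweighted by the ratio of the estimated prevalences to those of the training data.
\end{enumerate}
The second step is Bayes' formula, so the statistical difficulty lies in the first. \citet{zc19} carry it out by minimizing $\Lnll+\Lreg$, a multinomial negative log-likelihood plus a regularizer. Their main theorem assumes that $M$ has full rank and that $\Lreg$ is $C^2$ and finite at $p_y$. It states that the minimizer is unique with probability tending to one, converges to $p_y$ in probability, and is the mode of a posterior distribution.

\subsection{Learning from limited field data}

A limit theorem says little in several common situations:
\begin{itemize}
\item The data are split into subpopulations, and some of these are small.
\item A class is rare or absent, so $p_y$ lies near the boundary of the simplex.
\item The classifier confuses some classes, so $M$ is singular or nearly so.
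\end{itemize}
A screening test for a rare disease, evaluated clinic by clinic, can meet all three. An estimator may then declare an outcome almost impossible merely because it has not yet occurred.

We measure error by the $\chi^2$-divergence, which penalizes such mistakes heavily and dominates the usual divergences. We keep the posterior of Ziegler and Czy\.z and take its mean $\hat p$. For a convex regularizer $\Lreg\ge0$, our main result (Theorem~\ref{thm:main}) gives
\begin{equation}\label{eq:headline}
\E\big[(\hat p-p_y)^{\!\top} I(\hat p)\,(\hat p-p_y)\big]
=\E\,\chi^2(Mp_y\,\|\,M\hat p)
\le\frac{\operatorname{rank}M-1+\Lreg(p_y)}{N+1},
\end{equation}
where $I$ is the Fisher information of one sample. This holds for all $N$ and all $p_y$. It holds for singular $M$ too, once the prior is placed on the identifiable parameter $Mp$. The theorem also covers non-convex Lipschitz regularizers, and for convex ones it bounds the deviations. Passing to the mean matters, because the mode can have infinite risk (Example~\ref{ex:mode}).

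\subsection{Relationship to existing results}

Finite-sample bounds for quantification include those of \citet{lipton} for confusion matrix inversion and of \citet{garg} for maximum likelihood. For the multinomial likelihood, \citet{bing} obtain an $\ell_1$ error of order $\sqrt{n/N}$ times a condition number, provided no prevalence is too small. \citet{lecestre} needs no such proviso and obtains a squared $\ell_1$ error of order $n\log(N/n)/N$, with a constant that depends on the class distributions. \citet{zc23} extend the consistency of the mode to unknown $M$, for interior parameters and full rank.

The strongest general bounds known to us are due to \citet{compton}. For mixtures of $n$ arbitrary distributions, they construct multi-stage estimators whose Kullback--Leibler error is $O(n/N)$ in expectation and $O((n+x\log n)/N)$ with probability $1-e^{-x}$. Their bounds under misspecification have additional logarithmic factors. We improve the bound in expectation: the loss is stronger, its leading constant is optimal, the rank replaces $n$, and misspecification costs nothing in the Kullback--Leibler version (Corollary~\ref{cor:free}). Our deviation bound is for the $\chi^2$-divergence and does not replace theirs.

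If $M$ is the identity and $\Lreg=0$, our estimator is Laplace's add-one rule. In that case \eqref{eq:headline} is classical \citep{catoni,kamath} and follows from a binomial computation. The deviations of Laplace's rule are studied by \citet{mourtada} in Kullback--Leibler divergence and by \citet{louati} in $\chi^2$-divergence. We have not found \eqref{eq:headline} for general $M$ in the literature.

Several ideas below are borrowed. The posterior mean under a flat prior on the simplex is the universal portfolio of \citet{cover}. Shrinking the parameter set towards a comparator is the device by which \citet{blum} analyze that portfolio. We differentiate this shrinkage at the identity and combine it with a leave-one-out argument of the kind used by \citet{forster}. The outcome has a Gaussian forerunner: \citet{hartigan} showed that a uniform prior on a convex set does not increase the quadratic risk for a normal mean lying in that set.

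\section{Outline}

In \S\ref{sec:global} we define the estimator and prove the main theorem. In \S\ref{sec:local} we treat subpopulations. In \S\ref{sec:ext} we remove the partition and the consistency assumption. Lower bounds are proved in \S\ref{sec:opt}, and \S\ref{sec:contra} describes what the results do not cover.

\section{Global unsupervised recalibration}\label{sec:global}

We use the setting of \citet{zc19}. Let $\Delta$ be the probability simplex in $\mathbb R^n$. A sample has a \textbf{label} $Y\in\{1,\dots,n\}$ and a \textbf{prediction} $C\in\Delta$. Their joint law is $\Pdev$ during development and $\Papp\ll\Pdev$ in the field. The label distribution is $\pi$ under $\Pdev$, with all $\pi_i>0$, and $p_y$ under $\Papp$.

For probability vectors $a,b$ put $\chi^2(a\|b)=\sum_j(a_j-b_j)^2/b_j=\sum_j a_j^2/b_j-1$, where $0/0=0$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:div}
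\|a-b\|_1^2\le\chi^2(a\|b),\qquad \KL(a\|b)\le\log\big(1+\chi^2(a\|b)\big).
\end{equation}
The letter $c$ denotes absolute constants, which may change from line to line.

\subsection{Consistency assumption}

Unless stated otherwise, we assume the following.

\begin{axiom}\label{ax}
For every $i$, the law of $C$ given $Y=i$ is the same under $\Pdev$ and $\Papp$.
\end{axiom}

Fix a partition of the predictions into cells $A_1,\dots,A_m$ of positive $\Pdev$-probability. The number $m$ is arbitrary. Let
\[
M_{ji}=\Pdev(C\in A_j\mid Y=i),\qquad v_j=\Papp(C\in A_j).
\]
The matrix $M$ is known and has no zero row, and Axiom~\ref{ax} gives $v=Mp_y$. The set of possible cell distributions is the polytope
\[
K=M\Delta,\qquad r:=\dim K=\operatorname{rank}M-1 .
\]
\textbf{Full rank} means $r=n-1$. We observe cell indices $Z_1,\dots,Z_N$, drawn independently from $v$. Up to a constant, $\Lnll(p)=-\sum_t\log(Mp)_{Z_t}$.

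\begin{definition}
The \textbf{error} of $p\in\Delta$ is $W(p)=\chi^2(v\|Mp)$.
\end{definition}

If $Mp$ has positive entries, then $W(p)=(p-p_y)^{\!\top}I(p)(p-p_y)$ for the Fisher information $I(p)=M^{\!\top}\operatorname{diag}(Mp)^{-1}M$. So $NW(p)$ is the Wald statistic of the estimate $p$.

\begin{example}[Birdsong classifier]
A recorder assigns songs to one of three species, but its predictions have the same distribution for two of them. If it can tell these two from the third, then $r=1$. Only the combined prevalence of the two similar species can be learned, and $W$ measures the error in that quantity.
\end{example}

\subsection{Recalibration for a given estimate}

Call the classifier \textbf{calibrated} if $C_i=\Pdev(Y=i\mid C)$ for all $i$. For $p\in\Delta$, the correction step \citep{saerens} outputs
\[
C^p_i=\frac{C_i\,p_i/\pi_i}{\sum_l C_l\,p_l/\pi_l}.
\]

\begin{lemma}\label{lem:price}
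Let the classifier be calibrated and let $p$ have positive entries. Then $C^{p_y}_i=\Papp(Y=i\mid C)$, and the excess logarithmic loss $\mathcal E(p)=\E_{\mathrm{app}}\log(C^{p_y}_Y/C^p_Y)$ is at most $\KL(p_y\|p)$.
\end{lemma}

\begin{proof}
Let $Q_p$ be the law of $(Y,C)$ with label distribution $p$ and the conditional laws of Axiom~\ref{ax}. By Bayes' formula, $C^p$ is the law of $Y$ given $C$ under $Q_p$. The chain rule, conditioning on $Y$, gives $\KL(Q_{p_y}\|Q_p)=\KL(p_y\|p)$. Conditioning on $C$ shows that the same quantity is at least $\mathcal E(p)$.
\end{proof}

\subsection{From the mode to the mean}

\begin{definition}
A \textbf{regularizer} is a lower semicontinuous function $\Lreg\colon\Delta\to[0,\infty]$ that is finite on a non-empty relatively open set. Its \textbf{slope} towards $p_y$ is the least $\lambda\in[0,\infty]$ such that
\[
\Lreg\big((1-s)p+sp_y\big)\le\Lreg(p)+s\lambda\qquad\text{for all }p\in\Delta,\ 0<s\le1 .
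\]
\end{definition}

A convex regularizer has $\lambda\le\Lreg(p_y)-\min\Lreg$. This covers multiples of the Kullback--Leibler divergence between $p$ and $\pi$, in either order. A regularizer with $\ell_1$-Lipschitz constant $\ell$ has $\lambda\le2\ell$. This covers every real-valued $C^2$ regularizer on $[0,1]^n$, convex or not.

\begin{definition}\label{def:est}
For $\theta\in K$ let $R(\theta)=\min\{\Lreg(p):p\in\Delta,\ Mp=\theta\}$ and $w=e^{-R}$. Put
\begin{equation}\label{eq:est}
\hat v=\frac{\int_K\theta\,\prod_{t=1}^N\theta_{Z_t}\;w(\theta)\dd\theta}{\int_K\prod_{t=1}^N\theta_{Z_t}\;w(\theta)\dd\theta}.
\end{equation}
The \textbf{mean estimate} $\hat p$ is a minimizer of $\Lreg$ on $\{p\in\Delta:Mp=\hat v\}$.
\end{definition}

Integrals over a convex set always use Lebesgue measure on its affine hull, or a unit mass if the set is a point. For full rank, $\hat p$ is the mean of the posterior density proportional to $\exp(-\Lnll-\Lreg)$ on $\Delta$. The estimator of \citet{zc19} is the mode of this density.

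\begin{example}[The mode can fail]\label{ex:mode}
Let $M$ be the $2\times2$ identity, $N\ge2$ and $p_y=(1-1/N,1/N)$. With probability at least $1/4$ only the first class is seen. The mode $(1-y,y)$ then minimizes $-N\log(1-y)+\Lreg(1-y,y)$. If $\Lreg$ is Lipschitz and $N$ is large, this gives $y=0$ and $W=\infty$. If $\Lreg(p)=\tau\KL(p\|\pi)$ with $\tau>0$ and $\pi$ uniform, stationarity gives $y/(1-y)=e^{-N/(\tau(1-y))}$, so $W\ge N^{-2}e^{N/\tau}-1$.
\end{example}

\subsection{A rule of succession}\label{ss:rule}

In this subsection $\Theta$ is any compact convex set of finite dimension $d$, and $w\colon\Theta\to[0,1]$ is measurable with positive integral. Fix $q\in\Theta$, write $\theta^s=(1-s)\theta+sq$, and suppose that for some finite $\lambda\ge0$,
\begin{equation}\label{eq:slope}
w(\theta^s)\ge e^{-\lambda s}\,w(\theta)\qquad\text{for all }\theta\in\Theta,\ 0\le s<1 .
\end{equation}
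We write $\Pi(g)$ for the integral of $g$ under a probability measure $\Pi$.

\begin{lemma}\label{lem:loo}
Let $f_1,\dots,f_k$ be non-negative affine functions on $\Theta$, none identically zero, and let $F=\prod_tf_t$. Let $\Pi$ have density proportional to $Fw$, and let $\bar\theta_t$ be the mean of the density proportional to $w\prod_{u\ne t}f_u$. Then
\begin{equation}\label{eq:shrink}
\int_\Theta F(\theta^s)\,w(\theta)\dd\theta\le\frac{e^{\lambda s}}{(1-s)^d}\int_\Theta F(\theta)\,w(\theta)\dd\theta\qquad(0\le s<1)
\end{equation}
and
\begin{equation}\label{eq:loo}
\sum_{t=1}^k\frac{f_t(q)}{f_t(\bar\theta_t)}=\sum_{t=1}^k\Pi\Big(\frac{f_t(q)}{f_t}\Big)\le k+d+\lambda .
\end{equation}
\end{lemma}

\begin{proof}
The map $\theta\mapsto\theta^s$ sends $\Theta$ injectively into itself and has Jacobian $(1-s)^d$. Bounding $w(\theta)$ by $e^{\lambda s}w(\theta^s)$ and changing variables gives \eqref{eq:shrink}.

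Each $f_t$ is positive on the relative interior of $\Theta$. Hence $J=\int Fw$ and $J_t=\int w\prod_{u\ne t}f_u$ are positive, and $\Pi(1/f_t)=J_t/J$. Since $f_t$ is affine, also $f_t(\bar\theta_t)=J/J_t$. This proves the equality in \eqref{eq:loo}.

The left side of \eqref{eq:shrink} is the polynomial $\int\prod_t\big(f_t+s(f_t(q)-f_t)\big)\,w$ in $s$. The two sides agree at $s=0$, so their right derivatives there satisfy
\[
\sum_{t=1}^k\big(f_t(q)J_t-J\big)\le(d+\lambda)J .
\]
Dividing by $J$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:rule}
Let $Z_1,\dots,Z_{N+1}$ be exchangeable random elements of any measurable space. Let $f(z,\theta)\ge0$ be measurable in $z$ and affine in $\theta\in\Theta$, with $f(Z_1,\cdot)\not\equiv0$ almost surely. Let $\hat\theta$ be the mean of the density proportional to $w(\theta)\prod_{t\le N}f(Z_t,\theta)$. Then
\begin{equation}\label{eq:rule}
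\E\,\frac{f(Z_{N+1},q)}{f(Z_{N+1},\hat\theta)}\le1+\frac{d+\lambda}{N+1}.
\end{equation}
\end{proposition}

\begin{proof}
Apply \eqref{eq:loo} with $k=N+1$ and $f_t=f(Z_t,\cdot)$. By exchangeability the $N+1$ terms of the first sum have the same expectation. The last term is the ratio in \eqref{eq:rule}.
\end{proof}

\subsection{Preparing for deviations}

The deviation bound needs two more lemmas. Return to the partition model, and for $\theta\in K$ define
\begin{gather*}
g_t(\theta)=\frac{\theta_{Z_t}}{v_{Z_t}},\qquad \LR_N=\prod_{t=1}^Ng_t,\qquad h(\theta)=\sum_j\big(\sqrt{\theta_j}-\sqrt{v_j}\big)^2,\\
\Gamma_N=\sup_{\theta\in K}\Big(\log\LR_N(\theta)+\frac{N h(\theta)}{32}\Big).
\end{gather*}
Taking $\theta=v$ shows that $\Gamma_N\ge0$. The first lemma is a likelihood ratio inequality of a familiar type \citep{wong}. Its proof gets the dimension from a volume comparison of convex Hellinger balls, as do \citet[Theorem~2]{compton}.

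\begin{lemma}\label{lem:gamma}
For $N\ge1$ and $x>0$, we have $\Gamma_N\le26r+5x$ with probability at least $1-2e^{-x}$. In particular $\|\Gamma_N\|_{L^k}\le c(r+k)$ for all $k\ge1$.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial, so let $r\ge1$. The function $h(\theta)=2-2\sum_j\sqrt{v_j\theta_j}$ is continuous and convex, and $h(v)=0$. Hence $B=\{\theta\in K:Nh(\theta)\le r\}$ is convex with volume $V>0$. For $a\ge1$ the set $\{Nh\le ar\}$ lies in $v+a(B-v)$. Therefore
\[
\int_Ke^{-Nh/4}\le V\sum_{j\ge0}\big((j+1)e^{-j/4}\big)^r\le V(1-e^{-1/4})^{-2r}\le21^rV .
\]
Since $\E\sqrt{\LR_N(\theta)}=(1-h(\theta)/2)^N\le e^{-Nh(\theta)/2}$, Markov's inequality gives, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:upper}
\int_K\sqrt{\LR_N}\;e^{Nh/4}\le e^x\,21^r\,V .
\end{equation}

Let $U=(v+B)/2\subset B$. Each $u\in U$ satisfies $u\ge v/2$ entrywise, so $\chi^2(v\|u)\le(1+\sqrt2)^2h(u)\le6r/N$. Thus $\E[1/\LR_N(u)]=(1+\chi^2(v\|u))^N\le e^{6r}$. With probability at least $1-e^{-x}$, the average of $1/\LR_N$ over $U$ is therefore at most $e^{6r+x}$. By Jensen's inequality, the average of $\LR_N^{1/4}$ over $U$ is then at least $e^{-(6r+x)/4}$.

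Suppose both events hold, and fix $\theta\in K$. For $u\in U$ put $y=(\theta+u)/2$. Then $\LR_N(y)\ge\sqrt{\LR_N(\theta)\LR_N(u)}$. Since $\sqrt{y_j}+\sqrt{u_j}\le2(\sqrt{\theta_j}+\sqrt{u_j})$, we also have $|\sqrt{\theta_j}-\sqrt{u_j}|\le4|\sqrt{y_j}-\sqrt{u_j}|$. The triangle inequality gives $\sqrt{h(\theta)}\le4\sqrt{h(y)}+5\sqrt{h(u)}$, and so $Nh(y)\ge Nh(\theta)/32-2r$. The points $y$ fill a subset of $K$ of volume $4^{-r}V$. Restricting \eqref{eq:upper} to that subset yields
\[
4^{-r}\,\LR_N(\theta)^{1/4}\,e^{-(6r+x)/4}\,e^{Nh(\theta)/128-r/2}\le e^x\,21^r .
\]
Take logarithms and use $8+4\log84\le26$. The moment bound follows by integrating the tail.
\end{proof}

The second lemma uses two published facts. A non-constant real affine function of a random vector with a log-concave density has a log-concave density \citep{prekopa}. A non-negative random variable $X$ with a log-concave density satisfies $\E X^k\le k!\,(\E X)^k$ for integers $k\ge1$ \citep{barlow}. Put
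\[
\psi(y)=\min\{1,(1-y)^2\}.
\]

\begin{lemma}\label{lem:lc}
Let $\Pi$ have a log-concave density on $K$. Let $f_1,\dots,f_k$ be non-negative affine functions on $K$ with $0<\Pi(f_t)\le1/4$. Then
\[
\prod_{t=1}^k\frac1{\Pi(f_t)}\le e^{12k}\,k!\;\frac{\Pi\big(\prod_t\psi(f_t)\big)}{\Pi\big(\prod_tf_t\big)} .
\]
\end{lemma}

\begin{proof}
H\"older's inequality and the two facts give $\Pi(\prod_tf_t)\le k!\prod_t\Pi(f_t)$. Jensen's inequality gives $\Pi(\prod_t\psi(f_t))\ge\exp\sum_t\Pi(\log\psi(f_t))$. It remains to show $\Pi(\log\psi(f_t))\ge-12$, which is clear if $f_t$ is constant.

Otherwise let $\rho$ be the log-concave density of $f_t$. Markov's inequality gives $\Pi\{f_t\le1/2\}\ge1/2$, so $\rho(y_0)\ge1$ for some $y_0\in[0,1/2]$. Suppose $y\ge3/4$ and $\rho(y)\ge1$. Then $\rho\ge\sqrt{\rho(y)}$ on the right half of $[y_0,y]$, which has length at least $1/8$. Hence $\rho\le64$ on $[3/4,\infty)$. It follows that $\Pi\{|1-f_t|\le u\}\le128u$ for $u\le1/4$, and this is trivial for larger $u$. Therefore
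\[
-\Pi(\log\psi(f_t))\le2\int_0^\infty\min\{1,128e^{-z}\}\dd z=2(1+\log128)<12 .\qedhere
\]
\end{proof}

\subsection{Recalibration for unknown prevalences}

\begin{theorem}\label{thm:main}
Let $M$ be any confusion matrix, of rank $r+1$, and let $p_y\in\Delta$. Let $\Lreg$ be a regularizer with finite slope $\lambda$ towards $p_y$. Then the following hold.
\begin{enumerate}
\item The mean estimate $\hat p$ exists for every sample. It is unique if $M$ has full rank or $\Lreg$ is strictly convex.
\item For every $N\ge0$,
\[
\E\,W(\hat p)\le\frac{r+\lambda}{N+1}.
\]
\item If $\Lreg$ is convex, then for all $N\ge1$ and $x\ge1$, with probability at least $1-e^{-x}$,
\[
W(\hat p)\le c\,\frac{(r+\lambda+x)\,x}{N}.
\]
\item If $M$ has full rank, then $\hat p\to p_y$ in probability. For any rank, if $\Lreg$ is real-valued and continuous with a unique minimizer $p^\dagger$ on $\{p\in\Delta:Mp=v\}$, then $\hat p\to p^\dagger$ in probability.
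\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} By compactness, the minimum defining $R$ is attained and $R$ is lower semicontinuous. Surjective affine maps are open, so $R$ is finite on a set of positive volume. The coordinates $\theta_j$ are positive on the relative interior of $K$. Hence $\hat v$ is a well-defined point of $K$ with positive entries. Its preimage in $\Delta$ is non-empty and compact, so $\hat p$ exists. For full rank this preimage is a single point. If $\Lreg$ is convex, so is $R$, and the mean $\hat v$ lies in the convex set $\{R<\infty\}$. Strict convexity then gives uniqueness.

\textbf{2.} We apply \S\ref{ss:rule} with $\Theta=K$, $d=r$ and $q=v$. If $p$ attains $R(\theta)$, then
\[
R(\theta^s)\le\Lreg\big((1-s)p+sp_y\big)\le R(\theta)+s\lambda ,
\]
so \eqref{eq:slope} holds. Take $f(j,\theta)=\theta_j$ and an independent $Z_{N+1}$ with law $v$. The left side of \eqref{eq:rule} is then $\E\sum_jv_j^2/\hat v_j=1+\E\,W(\hat p)$.

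\textbf{3.} Write $D=r+\lambda$ and $\varphi(y)=y^{-1}\mathbf 1\{y\le1/4\}$. A cell with $\hat v_j>v_j/4$ contributes at most $9(\sqrt{\hat v_j}-\sqrt{v_j})^2$ to $W(\hat p)$. Any other cell contributes at most $v_j^2/\hat v_j$. So
\begin{equation}\label{eq:split}
W(\hat p)\le9\,h(\hat v)+T,\qquad T=\sum_{j:\,v_j>0}v_j\,\varphi(\hat v_j/v_j).
\end{equation}
Apply \eqref{eq:loo} to $g_1,\dots,g_N$, noting that $g_t(v)=1$. Jensen's inequality gives $\sum_t1/g_t(\hat v)\le N+D$. Since $-\log y\le1/y-1$, we get $\log\LR_N(\hat v)\ge-D$, and hence
\begin{equation}\label{eq:hell}
N h(\hat v)\le32\,(\Gamma_N+D).
\end{equation}

To bound the $k$-th moment of $T$ we leave out $k$ samples at once. Draw $N+k$ independent samples from $v$, and put $\LR=\LR_{N+k}$, $\Gamma=\Gamma_{N+k}$ and $J=\int_K\LR\,w$. For a set $S$ of $k$ indices, let $\Pi_S$ have density proportional to $w\prod_{t\notin S}g_t$. This density is log-concave. For $S=\{N+1,\dots,N+k\}$ and $t\in S$ we have $\Pi_S(g_t)=\hat v_{Z_t}/v_{Z_t}$. By independence and symmetry,
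\begin{equation}\label{eq:moment}
\E\,T^k=\binom{N+k}{k}^{-1}\E\,\Sigma,\qquad \Sigma=\sum_{|S|=k}\ \prod_{t\in S}\varphi\big(\Pi_S(g_t)\big).
\end{equation}
Lemma~\ref{lem:lc} applies to every non-zero term of $\Sigma$ and gives
\begin{equation}\label{eq:sigma}
\Sigma\le e^{12k}\,k!\;\Sigma',\qquad \Sigma'=\frac1J\sum_{|S|=k}\int_K\prod_{t\in S}\psi(g_t)\prod_{t\notin S}g_t\;w .
\end{equation}

Next we claim that
\begin{equation}\label{eq:scalar}
y+\tfrac s4\,\psi(y)\le\big((1-s)y+s\big)^{1/(1-s)}\qquad(y\ge0,\ 0<s\le\tfrac12).
\end{equation}
Let $G(y)$ be the right side minus $y$. Then $G(1)=G'(1)=0$ and $G''(y)=s\,((1-s)y+s)^{(2s-1)/(1-s)}$. The exponent lies in $(-1,0]$, so $G''\ge s/2$ on $[0,2]$. Thus $G(y)\ge s(1-y)^2/4$ there. As $G$ increases on $[2,\infty)$, the claim follows.

Now use \eqref{eq:scalar} with $y=g_t(\theta)$, for which $(1-s)y+s=g_t(\theta^s)$. Multiply over $t$, expand the left side, and keep only the terms of degree $k$ in $s$. Since $\LR\le e^\Gamma$ on $K$, inequality \eqref{eq:shrink} gives
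\[
\Big(\frac s4\Big)^k\Sigma'
\le\frac1J\int_K\LR(\theta^s)^{1/(1-s)}\,w(\theta)\dd\theta
\le e^{s\Gamma/(1-s)}\,\frac{e^{\lambda s}}{(1-s)^r}
\le e^{2s(D+\Gamma)} .
\]
This holds sample by sample, so we may choose $s=k/(2(D+\Gamma+k))$. Then $\Sigma'\le(8e(D+\Gamma+k)/k)^k$, and \eqref{eq:sigma} gives $\Sigma\le(8e^{13}(D+\Gamma+k))^k$. Insert this into \eqref{eq:moment}, and use $\binom{N+k}k\ge(N/k)^k$ and Lemma~\ref{lem:gamma}. The result is $\|T\|_{L^k}\le ck(D+k)/N$.

By \eqref{eq:split}, \eqref{eq:hell} and Lemma~\ref{lem:gamma}, a bound of the same form holds for $\|W(\hat p)\|_{L^k}$. Markov's inequality with $k=\lceil x\rceil$ proves the claim.

\textbf{4.} By part 2 and \eqref{eq:div}, $\hat v\to v$ in probability. This settles the full rank case. For the other case it suffices to show that if $\theta_l\to v$ in $K$ and $p_l$ attains $R(\theta_l)$, then $p_l\to p^\dagger$. By the error bound of \citet{hoffman}, there are $p_l'\in\Delta$ with $Mp'_l=\theta_l$ and $\|p_l'-p^\dagger\|_1\le c_M\|\theta_l-v\|_1$, where $c_M$ depends only on $M$. So $\limsup\Lreg(p_l)\le\Lreg(p^\dagger)$. Every limit point of $(p_l)$ thus minimizes $\Lreg$ on $\{Mp=v\}$, and must equal $p^\dagger$.
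\end{proof}

For full rank, the theorem controls the prevalences and the corrected classifier uniformly over the closed simplex.

\begin{corollary}\label{cor:full}
Let $n\ge2$, let $M$ have full rank, and let $\lambda$ be finite. Put $D=n-1+\lambda$ and $\sigma=\min\{\|Mu\|_1:\|u\|_1=1,\ \sum_iu_i=0\}$. Then
\[
\E\,\|\hat p-p_y\|_1^2\le\frac{D}{\sigma^2(N+1)} .
\]
If the classifier is calibrated and $N\ge1$, then $\E\,\mathcal E(\hat p)\le c\,\sigma^{-1}\log(1+D)\sqrt{D/N}$. Suppose in addition that each class falls with probability at least $\gamma>0$ into cells that no other class reaches. Then
\[
\E\,\mathcal E(\hat p)\le\log\Big(1+\frac D{\gamma(N+1)}\Big).
\]
\end{corollary}

\begin{proof}
The first claim follows from $\sigma^2\|\hat p-p_y\|_1^2\le W(\hat p)$.

For the second, apply \eqref{eq:loo} to $g_1,\dots,g_N$ and the additional affine function $Mp\mapsto p_i$. The additional term is $p_{y,i}/\hat p_i$. Since $\sum_t1/g_t\ge N-\log\LR_N\ge N-\Gamma_N$ on $K$, we obtain $p_{y,i}/\hat p_i\le1+D+\Gamma_N$ for all $i$. The inequality $z\log z\le(z-1)(1+\log z)$ for $z\ge1$ then gives
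\[
\KL(p_y\|\hat p)\le\big(1+\log(1+D+\Gamma_N)\big)\,\|\hat p-p_y\|_1 .
\]
Conclude by Lemma~\ref{lem:price}, the Cauchy--Schwarz inequality, the concavity of $(1+\log z)^2$ on $[1,\infty)$, and $\E\,\Gamma_N\le cD$.

For the third, summing over the exclusive cells shows $W(\hat p)\ge\gamma\,\chi^2(p_y\|\hat p)$. Now use Lemma~\ref{lem:price}, \eqref{eq:div} and Jensen's inequality.
\end{proof}

\begin{remark}
Any posterior mode $\tilde p$ has $\log\LR_N(M\tilde p)\ge-\Lreg(p_y)$. Hence $Nh(M\tilde p)\le32(\Gamma_N+\Lreg(p_y))$, whatever the slope. So Lemma~\ref{lem:gamma} also recovers the consistency of the mode proved by \citet{zc19}. Example~\ref{ex:mode} shows that $h$ cannot be replaced by $W$ here.
\end{remark}

\section{Local unsupervised recalibration}\label{sec:local}

Now let each field sample belong to an observed subpopulation $a\in\{1,\dots,b\}$. Subpopulation $a$ has unknown frequency $\omega_a$, prevalences $p^{(a)}$ and cell distribution $v^{(a)}=Mp^{(a)}$. The $N$ pairs of subpopulation and cell are independent and identically distributed.

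\begin{corollary}\label{cor:local}
Let $\Theta\subset K^b$ be a compact convex set of dimension $d$ that contains $(v^{(1)},\dots,v^{(b)})$. Let $(\hat v^{(1)},\dots,\hat v^{(b)})$ be the posterior mean under the uniform prior on $\Theta$. Then
\[
\E\sum_{a=1}^b\omega_a\,\chi^2\big(v^{(a)}\,\|\,\hat v^{(a)}\big)\le\frac d{N+1}.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:rule} with $w=1$, $\lambda=0$, $f((a,j),\theta)=\theta^{(a)}_j$ and $q$ the true parameter.
\end{proof}

For $\Theta=K^b$ the posterior factorizes. One then applies \eqref{eq:est} to each subpopulation separately, and $d=br$. No subpopulation needs a minimum number of samples.

\begin{example}[Birdsong classifier, continued]
Place $b$ recorders along a hillside. Knowing that the third species becomes rarer with altitude is a convex constraint, and imposing it keeps the bound $br/(N+1)$. If the prevalences are known to be affine functions of altitude, then $d\le2r$, however many recorders there are.
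\end{example}

\section{Extension to other models}\label{sec:ext}

Proposition~\ref{prop:rule} needs neither a correct model nor a finite sample space.

\begin{corollary}\label{cor:free}
Let $\Lreg=0$.
\begin{enumerate}
\item Even if Axiom~\ref{ax} fails,
\[
\E\,\KL(v\|M\hat p)\le\min_{p\in\Delta}\KL(v\|Mp)+\log\Big(1+\frac r{N+1}\Big).
\]
\item Let $P_1,\dots,P_n$ be any probability measures on a common space, and write $P_p=\sum_ip_iP_i$. Given $N$ independent samples from $P_{p_y}$, the posterior mean $\hat p$ under the uniform prior on $\Delta$ satisfies
\[
\E\,\chi^2(P_{p_y}\|P_{\hat p})\le\frac{n-1}{N+1}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim take $q=Mp$ in \eqref{eq:rule}, where $p$ attains the minimum. The excess divergence has expectation $\E\log(q_{Z_{N+1}}/\hat v_{Z_{N+1}})$, and Jensen's inequality applies. For the second take $\Theta=\Delta$ and $q=p_y$, and let $f(\cdot,p)$ be the density of $P_p$ with respect to $\sum_iP_i$.
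\end{proof}

For a calibrated classifier, the law of $C$ given $Y=i$ has density $C_i/\pi_i$ with respect to the law of $C$ under $\Pdev$. The second claim then gives a form of URC with likelihood factors $\sum_ip_iC_i/\pi_i$. It needs no partition and no confusion matrix.

\citet{zc19} handle regression by cutting the range of the response into $n$ intervals. With $m$ cells, their rank condition forces $n\le m$. The bounds of Theorem~\ref{thm:main} hold for every $n$, with $r\le m-1$.

\section{Optimality}\label{sec:opt}

In this section an estimator is any map $\tilde p$ from samples of size $N$ to $\Delta$. We write $e_1,\dots,e_n$ for the vertices of $\Delta$. Parts 3 and 4 below adapt the unseen-class argument of \citet{mourtada}. For $\chi^2$ lower bounds when $M$ is the identity, see also \citet{louati}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$.
\begin{enumerate}
\item For every fixed $M$ of rank $r+1$,
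\[
\lim_{N\to\infty}N\,\inf_{\tilde p}\,\sup_{p_y\in\Delta}\E\,W(\tilde p)=r .
\]
\item Let $M$ be the identity. For every $N$ and every estimator, there are an exchangeable sequence $Z_1,\dots,Z_{N+1}$ and a point $q\in\Delta$ with $\E[q_{Z_{N+1}}/\tilde p_{Z_{N+1}}]\ge1+r/(N+1)$.
\item Let $1\le x\le N$. There is a full rank $M$ such that every estimator, for some $p_y$, has $W(\tilde p)\ge rx/(2N)$ with probability greater than $e^{-x}$.
\item Let $M$ be the identity, $\kappa\ge1$ and $4\kappa\le x\le N$. If $\E\,W(\tilde p)\le\kappa r/N$ for all $p_y$, then for some $p_y$ we have $W(\tilde p)\ge x^2/(16\kappa N)$ with probability greater than $e^{-x}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} The upper bound is Theorem~\ref{thm:main} with $\Lreg=0$. For the lower bound let $r\ge1$, and fix $\eta>0$ and a point $u$ in the relative interior of $K$. Choose a basis $\beta_1,\dots,\beta_r$ of the direction space of $K$ that is orthonormal for $\langle a,b\rangle=\sum_ja_jb_j/u_j$. Put $v(\xi)=u+\sum_l\xi_l\beta_l$ for $\xi\in[-\varepsilon,\varepsilon]^r$. Take $\varepsilon>0$ so small that throughout this cube
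\[
v(\xi)\in K,\qquad \frac u{1+\eta}\le v(\xi)\le\Big(1+\frac\eta2\Big)u,\qquad\text{and}\qquad 4r\varepsilon^2\le\frac{\eta^2}4\min_ju_j .
\]
Let $\tilde\xi$ be the coordinate vector of $M\tilde p-u$, projected onto the cube. When $v=v(\xi)$, we claim that
\[
W(\tilde p)\ge\frac{\|\tilde\xi-\xi\|_2^2}{1+\eta}.
\]
If $M\tilde p\le(1+\eta)u$ entrywise, this follows from orthonormality. Otherwise some cell $j$ has $(M\tilde p)_j>(1+\eta)u_j$. That cell alone contributes at least $\eta^2u_j/(4(1+\eta))$, which suffices because $\|\tilde\xi-\xi\|_2^2\le4r\varepsilon^2$.

Give the coordinates of $\xi$ independent priors with a common smooth density that vanishes at $\pm\varepsilon$ and has finite Fisher information $I_0$. For such a prior and a smooth one-parameter model with Fisher information at most $I_1$, the van Trees inequality bounds the Bayes quadratic risk below by $1/(I_0+I_1)$ \citep{gill}. The information of the sample about $\xi_l$ is $N\sum_j\beta_{lj}^2/v_j(\xi)\le N(1+\eta)$. Apply the inequality to each coordinate, conditionally on the others, to get
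\[
\sup_{p_y}\E\,W(\tilde p)\ge\frac r{(1+\eta)\big(I_0+N(1+\eta)\big)} .
\]
Let $N\to\infty$ and then $\eta\to0$.

\textbf{2.} Let $p$ be the output on the sample $(1,\dots,1)$. For some $i$, the entry $p_i$ is at most the $i$-th entry of the probability vector $(N+1,1,\dots,1)/(N+n)$. Take $q=e_i$, and let the sequence be a uniformly random ordering of $N$ copies of $1$ and one copy of $i$. The expectation is $1/p_1$ if $i=1$, and $1/((N+1)p_i)$ otherwise. In both cases it is at least $(N+n)/(N+1)$.

\textbf{3.} Put $a=x/(2N)\le1/2$, so that $(1-a)^N>e^{-x}$. Use $n+1$ cells. Let class $i$ fall into cell $i$ with probability $a$, and into cell $n+1$ otherwise. Then $W(p)=a\,\chi^2(p_y\|p)$. With probability $(1-a)^N$ all samples fall into cell $n+1$. The output on that sample has an entry $p_i\le1/n$. For $p_y=e_i$ its error is $a(1/p_i-1)\ge ar$.

\textbf{4.} Let $p$ be the output on $(1,\dots,1)$. The hypothesis at $p_y=e_1$ reads $1/p_1-1\le\kappa r/N$. So $p_i\le\kappa/N$ for some $i\ne1$. Take $p_y=(1-a)e_1+ae_i$ with $a=x/(2N)\ge2p_i$. With probability greater than $e^{-x}$ the sample is $(1,\dots,1)$. Then $W(\tilde p)\ge(a/2)^2/p_i\ge x^2/(16\kappa N)$.
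\end{proof}

So with $\Lreg=0$ the mean estimate is asymptotically minimax, including the constant, for every confusion matrix. For exchangeable data, no estimator improves the bound \eqref{eq:rule} with $\lambda=0$ at any sample size. In the worst case over $M$, the deviation bound has optimal order among all estimators for $x\le\min\{r,N\}$. Among estimators with expected error $O(r/N)$, it has optimal order for all $x\le N$.

\section{Contraindications}\label{sec:contra}

Some limits should be kept in mind when these results are applied.
\begin{enumerate}
\item The confusion matrix is taken as known, as in the theorem of \citet{zc19}. If it is estimated from independent data, part 1 of Corollary~\ref{cor:free} holds for the estimated matrix, provided it has no zero row. Theorem~\ref{thm:main} does not account for that estimation error.
\item A small value of $W$ says little about directions in which the classifier is uninformative. For singular $M$, the limit $p^\dagger$ is selected by the regularizer and may differ from $p_y$.
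\item The bounds concern the exact posterior mean. For two classes this is a ratio of one-dimensional integrals. For many classes it has to be approximated, and we have not analyzed the resulting error.
\item The deviation bound is proved only for convex regularizers, and its absolute constant is large.
\end{enumerate}

\section{Summary}

Using the posterior mean turns the consistency theorem for URC into a finite-sample guarantee:
\begin{itemize}
\item The expected error in the estimated Fisher metric is at most $(r+\lambda)/(N+1)$, for every confusion matrix and all prevalences. The leading constant $r$ cannot be lowered for any confusion matrix.
\item With a flat prior, the same estimator has deviations of order $(rx+x^2)/N$, and both terms are needed.
\end{itemize}
The bound in expectation comes from one leave-one-out inequality, which also covers constrained subpopulations, unpartitioned predictions and misspecified models.

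\end{document}
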